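\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\title{The Borel Distribution: A Short Proof of a Size-Bias Approximation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract}
Daly and Shneer used Stein's method to bound the total variation distance between the Borel distribution with parameter $0<\lambda<1$ and any distribution on the positive integers with the same mean, in terms of the error in a size-bias identity. We prove their bound, with its constant $(1-\lambda)^{-2}$, by summing a single elementary inequality. No Stein equation has to be solved. A weighted version of the sum gives a smaller constant of order $(1-\lambda)^{-1}$, and we show that this order is best possible.
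\vspace{12pt}

\section{Introduction}

Fix $0<\lambda<1$, and let $Z$ count all the individuals in a Galton--Watson process started from one ancestor, with Poisson offspring of mean $\lambda$. The law of $Z$ is the Borel distribution, denoted by $\mbox{Borel}(\lambda)$. Splitting the family tree at its root gives
\begin{equation}\label{eq:branch}
Z\stackrel{d}{=}1+Z_1+\cdots+Z_\xi\,,
\end{equation}
where $\xi$ is Poisson with mean $\lambda$, each $Z_i$ has the law of $Z$, and the variables on the right are independent. The mean of $Z$ is $(1-\lambda)^{-1}$, and its mass function is
\[
q(k)=\frac{e^{-\lambda k}(\lambda k)^{k-1}}{k!}\,,\qquad k\in\mathbb{N}=\{1,2,\ldots\}\,;
\]
see \cite{haight60} or Section 2 of \cite{finner15}.

The same law governs the number of services in a busy period of the M/D/1 queue, and the limiting size of the component containing a given vertex in a subcritical Erd\H{o}s--R\'enyi graph \cite{janson08}. With such examples in view, Daly and Shneer \cite{daly19} introduced Stein's method for Borel approximation. They observed that $Z$ and its size-biased version satisfy a distributional identity. Their main result, Theorem 2.4 of \cite{daly19}, concerns any $\mathbb{N}$-valued random variable $W$ with mean $(1-\lambda)^{-1}$: if $W$ satisfies this identity up to an error $\varepsilon$ in total variation, then its law is within $\varepsilon/(1-\lambda)^2$ of $\mbox{Borel}(\lambda)$.

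The proof in \cite{daly19} is the only one of which we are aware. Following a device of Barbour, Chen and Loh \cite{bcl92}, it writes the solution of a Stein equation as an infinite series. It then derives a recursion for the doubly indexed coefficients, and bounds them by an induction which uses the formula for $q$ and Abel's binomial identity.

The purpose of this note is to give a simpler proof. We keep the size-bias identity of \cite{daly19}, but read it as a linear recursion for the mass function. This recursion places no constraint on the mass at 1, so we compare the mass function of $W$ with the multiple of $q$ which agrees with it there. One summation of the recursion then bounds the positive part of the difference. We need no test functions, series solution, induction or combinatorial identity, and the only property of $Z$ that we use is (\ref{eq:branch}).

The proof is given in full in Section \ref{sec:proof}, which ends with a closer comparison with earlier work. Section \ref{sec:constant} is a supplement, in which we improve the constant and determine its correct order as $\lambda\to1$. We do not discuss the queueing application or the concentration inequalities of \cite{daly19}.

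\section{A direct argument for Borel approximation}\label{sec:proof}

Our goal in this section is Theorem \ref{thm:main} below, which is the theorem of Daly and Shneer. From now on, $W$ is an $\mathbb{N}$-valued random variable with mass function $p$ and mean $(1-\lambda)^{-1}$. Its size-biased version $W^\star$ is defined by $\mathbb{P}(W^\star=k)=(1-\lambda)kp(k)$. We put
\[
V=(1-I)W+I(Z+W^\star)\,,
\]
where $I$ is Bernoulli with mean $\lambda$, and $I$, $W$, $W^\star$ and $Z$ are independent. Writing $x^+=\max\{x,0\}$, the total variation distance between the laws of $\mathbb{N}$-valued random variables $X$ and $Y$ is
\begin{align}
\nonumber d_{TV}(\mathcal{L}(X),\mathcal{L}(Y))&=\sup_{A\subseteq\mathbb{N}}|\mathbb{P}(X\in A)-\mathbb{P}(Y\in A)|\\
\label{eq:tv}&=\sum_{k=1}^\infty\big(\mathbb{P}(X=k)-\mathbb{P}(Y=k)\big)^+\,.
\end{align}
In particular, the last sum is unchanged when $X$ and $Y$ are exchanged.

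For $u:\mathbb{N}\to\mathbb{R}$ and $k\in\mathbb{N}$, define
\begin{equation}\label{eq:T}
Tu(k)=(k-1)u(k)-\lambda\sum_{j=1}^{k-1}ju(j)q(k-j)\,.
\end{equation}
Conditioning on $I$ gives $\mathbb{P}(V=k)=(1-\lambda)p(k)+\lambda(1-\lambda)\sum_{j<k}jp(j)q(k-j)$, so that
\begin{equation}\label{eq:Tp}
\mathbb{P}(W^\star=k)-\mathbb{P}(V=k)=(1-\lambda)Tp(k)\,.
\end{equation}
By (\ref{eq:branch}), the generating function $G(s)=\mathbb{E}[s^Z]$ satisfies $G(s)=se^{\lambda(G(s)-1)}$. Differentiation gives $sG'(s)-G(s)=\lambda sG'(s)G(s)$ for $|s|<1$, and equating coefficients of $s^k$ shows that
\begin{equation}\label{eq:Tq}
Tq=0\,.
\end{equation}

The one estimate we need is the following.

\begin{lemma}\label{lem:sum}
If $u:\mathbb{N}\to\mathbb{R}$ is absolutely summable and $u(1)=0$, then
\[
(1-\lambda)\sum_{k=1}^\infty u(k)^+\leq\sum_{k=1}^\infty(Tu(k))^+\,.
\]
\end{lemma}
\begin{proof}
For $k\geq2$, we may rearrange (\ref{eq:T}) as
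\[
u(k)=\frac{Tu(k)}{k-1}+\lambda\sum_{j=1}^{k-1}\frac{j}{k-1}\,u(j)q(k-j)\,.
\]
The factors $1/(k-1)$ and $j/(k-1)$ lie in $[0,1]$, and so
\[
u(k)^+\leq(Tu(k))^++\lambda\sum_{j=1}^{k-1}u(j)^+q(k-j)\,.
\]
This also holds for $k=1$, since $u(1)=0$. Now sum over $k$. As $q$ has total mass 1, the last term contributes $\lambda\sum_ju(j)^+$, which is finite and may be subtracted from both sides.
\end{proof}

To apply the lemma, note that $q(1)=e^{-\lambda}>0$ and let $c=p(1)/q(1)$. Take $\sigma=1$ if $c\leq1$ and $\sigma=-1$ otherwise, and put
\begin{equation}\label{eq:u}
u=\sigma(p-cq)=\sigma(p-q)+|1-c|\,q\,.
\end{equation}
Then $u$ is absolutely summable and $u(1)=0$. Since $u\geq\sigma(p-q)$, formula (\ref{eq:tv}) gives
\begin{equation}\label{eq:left}
\sum_{k=1}^\infty u(k)^+\geq d_{TV}(\mathcal{L}(W),\mbox{Borel}(\lambda))\,.
\end{equation}
Since $Tu=\sigma Tp$ by (\ref{eq:Tq}), formulas (\ref{eq:tv}) and (\ref{eq:Tp}) give
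\begin{equation}\label{eq:right}
\sum_{k=1}^\infty(Tu(k))^+=\frac{1}{1-\lambda}\,d_{TV}(\mathcal{L}(W^\star),\mathcal{L}(V))\,.
\end{equation}
Inserting (\ref{eq:left}) and (\ref{eq:right}) into Lemma \ref{lem:sum} completes the proof of the theorem.

\begin{theorem}[Daly and Shneer \cite{daly19}]\label{thm:main}
Suppose that $0<\lambda<1$, and that $W$ takes values in $\mathbb{N}$ and has mean $(1-\lambda)^{-1}$. Then
\begin{multline*}
d_{TV}(\mathcal{L}(W),\mathrm{Borel}(\lambda))\\
\leq\frac{1}{(1-\lambda)^2}\,d_{TV}\big(\mathcal{L}(W^\star),\mathcal{L}((1-I)W+I(Z+W^\star))\big)\,.
\end{multline*}
Here $W^\star$ has the size-biased law of $W$, $Z\sim\mathrm{Borel}(\lambda)$, $I$ is Bernoulli with mean $\lambda$, and $I$, $W$, $W^\star$ and $Z$ are independent.
\end{theorem}

\begin{remark}\label{rem:credit}
{\upshape Several of the ingredients are known. In view of (\ref{eq:Tp}), equation (\ref{eq:Tq}) is the size-bias identity (2.2) of \cite{daly19}. It is also equivalent to the representation of the size-biased Borel law as a geometric sum, due to Aldous and Pitman (Corollary 32 of \cite{aldous98}). The differential equation for $G$ is standard; see, for example, (3.5) of \cite{finner15}. The operator $(1-\lambda)T$ is the transpose of the Stein operator of \cite{daly19}, and the inequality $j/(k-1)\leq1$ has a counterpart within the induction given there. Absorbing a fraction of a quantity into the left-hand side is the usual contraction argument. It is used for the M/G/1 queue in Section 3 of \cite{daly19}, and underlies the perturbation method of \cite{bcx07}. What we add is the choice (\ref{eq:u}) and the one-sided estimate of Lemma \ref{lem:sum}, which let this argument act directly on the mass functions.}
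\end{remark}

\begin{remark}\label{rem:two}
{\upshape Working with positive parts also settles a small point about the constant. The step leading to (2.8) of \cite{daly19} takes $|h(k)-\mathbb{E}h(Z)|\leq1$ whenever $|h|\leq1$. This can fail: if $h(2)=1$ and $h=-1$ elsewhere, then $h(2)-\mathbb{E}h(Z)=2(1-q(2))>1$. Simply replacing the bound 1 by 2 would double the constant in the theorem. The proof above confirms the constant as it was stated.}
\end{remark}

\section{The order of the constant}\label{sec:constant}

In proving Lemma \ref{lem:sum} we replaced the factors $1/(k-1)$ and $j/(k-1)$ by 1. We now show that keeping them, and summing against suitable weights, saves a power of $1-\lambda$.

Let $\phi(x)=xe^{\lambda(1-x)}$. The function $G$ is an increasing bijection of $[0,1]$, and its functional equation says that $\phi(G(s))=s$. Hence $0\leq\phi(x)\leq1$ and $G(\phi(x))=x$ for $0\leq x\leq1$. For $k\geq2$, define
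\[
w(k)=\int_0^1\frac{\phi(x)^k}{x^2}\,dx\,,\qquad\mbox{so that}\qquad 0\leq w(k)\leq w(2)=\frac{e^{2\lambda}-1}{2\lambda}\,.
\]
From $G(\phi(x))=x$ we get $\sum_{i\geq1}q(i)w(k+i)=\int_0^1x^{-1}\phi(x)^k\,dx$. Therefore, for $k\geq2$,
\begin{align}
\nonumber(k-1)w(k)-\lambda k\sum_{i=1}^\infty q(i)w(k+i)
&=\int_0^1(k-1-\lambda kx)x^{k-2}e^{\lambda k(1-x)}\,dx\\
\label{eq:w}&=\Big[x^{k-1}e^{\lambda k(1-x)}\Big]_0^1=1\,.
\end{align}

Let $u$ be given by (\ref{eq:u}). Solving (\ref{eq:T}) for $(k-1)u(k)$ and taking positive parts, we have
\[
(k-1)u(k)^+-\lambda\sum_{j=1}^{k-1}ju(j)^+q(k-j)\leq(Tu(k))^+\,.
\]
Multiply by $w(k)$ and sum over $k\geq2$. The sums converge absolutely, because $w$ is bounded and both $W$ and $Z$ have finite mean. By (\ref{eq:w}), each $u(j)^+$ with $j\geq2$ appears on the left with total coefficient 1. Since $u(1)=0$, it follows that
\[
\sum_{k=1}^\infty u(k)^+\leq\sum_{k=2}^\infty w(k)(Tu(k))^+\leq\frac{e^{2\lambda}-1}{2\lambda}\sum_{k=1}^\infty(Tu(k))^+\,.
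\]
Together with (\ref{eq:left}) and (\ref{eq:right}), this proves the upper bound in our final result.

\begin{theorem}\label{thm:order}
For $0<\lambda<1$, let $C(\lambda)$ be the smallest constant which can replace $(1-\lambda)^{-2}$ in Theorem \ref{thm:main}, for all $\mathbb{N}$-valued $W$ with mean $(1-\lambda)^{-1}$. Then
\[
\frac{1}{(1+2\lambda)(1-\lambda)}\leq C(\lambda)\leq\frac{e^{2\lambda}-1}{2\lambda(1-\lambda)}\,.
\]
\end{theorem}
\begin{proof}
Only the lower bound remains. Let $\delta_j$ be the unit mass at $j$, let $t=q(2)/2>0$, and take
\[
p=q+t(\delta_1-2\delta_2+\delta_3)\,.
\]
This is a mass function with the same mean as $q$, at total variation distance $2t$ from it. From (\ref{eq:T}) we have $\sum_k|T\delta_j(k)|=j-1+\lambda j$. Using (\ref{eq:Tp}), (\ref{eq:Tq}) and the triangle inequality,
\begin{align*}
d_{TV}(\mathcal{L}(W^\star),\mathcal{L}(V))&=\frac{1-\lambda}{2}\sum_{k=1}^\infty|Tp(k)|\\
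&\leq\frac{(1-\lambda)t}{2}\big(\lambda+2(1+2\lambda)+(2+3\lambda)\big)\\
&=2t(1+2\lambda)(1-\lambda)\,.
\end{align*}
Thus $2t\leq 2t(1+2\lambda)(1-\lambda)C(\lambda)$, which is the lower bound.
\end{proof}

Since $(e^{2\lambda}-1)/(2\lambda)=\sum_{n\geq0}(2\lambda)^n/(n+1)!<\sum_{n\geq0}\lambda^n$, the upper bound is strictly smaller than $(1-\lambda)^{-2}$ for every $0<\lambda<1$. Theorem \ref{thm:order} also shows that $C(\lambda)\to1$ as $\lambda\to0$, and that $(1-\lambda)C(\lambda)$ lies between $1/3$ and $(e^2-1)/2$ throughout the range $0<\lambda<1$.

\end{document}
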